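# Minimax Estimation of the Deferred Life Annuity under Ageing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case mean squared error (MSE) of estimators of the deferred life annuity from $N$ uncensored lifetimes, at a fixed age $x>0$ and deferral $r>0$. The force of mortality is assumed to be a nondecreasing multiple of a smooth, positive, nondecreasing standard. The survival probability may be arbitrarily small. Let $\gamma$ be the ratio of the standard cumulative hazard over $[x,x+r]$ to that over $[0,x]$. The substitution estimator is asymptotically minimax if and only if $\gamma\ge1$; for increasing failure rate laws this means $r\ge x$. For $\gamma<1$ its maximal MSE has order $N^{-\gamma}\ln^{-2}N$, whereas the minimax MSE has order $N^{-2\gamma/(1+\gamma)}\ln^{-2}N$. In this case Hölder smoothness and finitely many known moments improve only the power of the logarithm, which we find exactly. Without known moments, adaptation over a compact range of positive smoothness costs the factor $(\ln\ln N)^{2\gamma/(1+\gamma)}$.

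**Keywords:** deferred life annuity; minimax lower bound; increasing failure rate; smoothing; auxiliary information.

Let $X$ be a lifetime with survival function $S$. Fix an age $x>0$, a deferral $r>0$ and a force of interest $\delta>0$, and put $y=x+r$. The actuarial present value of the continuous deferred life annuity is

$$a={}_{r|}\bar a_x=\frac1{S(x)}\int_y^\infty e^{-\delta(t-x)}S(t)\,dt=E[g(X)\mid X>x],\qquad g(t)=\int_y^{\max(t,y)}e^{-\delta(v-x)}dv. \tag{1}$$

Given independent lifetimes $X_1,\dots,X_N$, let $K$ and $J$ count those exceeding $x$ and $y$, respectively. Substituting the empirical survival function in (1) gives $\hat a=K^{-1}\sum_i g(X_i)$, with $\hat a=0$ when $K=0$.

The substitution method was applied to deferred annuities in [1], where an MSE of order $1/N$ and asymptotic normality were obtained for a fixed law with $S(x)>0$. That paper suggests two routes to better estimators: smoothing, and auxiliary information on $X$, $T_x=X-x$ and $T_x-r$. Its numerical example exceeds the bound $e^{-\delta r}/\delta$ implied by (1), and appears to use $(1-{}_{r|}\bar A_x)/\delta$, where ${}_{r|}\bar A_x$ is the net premium. We use (1), and treat that variant in Remark 1.

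We ask how accurate an estimator can be uniformly in the law. Some restriction is needed, since a sample says nothing about survivors when $S(x)\ll1/N$. We assume ageing relative to a standard table, in the sense of [2]. Let $\nu$ be a positive, nondecreasing, infinitely differentiable force of mortality on $[0,\infty)$, and put

$$\Lambda(t)=\int_0^t\nu(v)\,dv,\qquad \gamma=\frac{\Lambda(y)-\Lambda(x)}{\Lambda(x)}.$$

The true force of mortality is $\mu=\rho\nu$, where the mortality ratio $\rho$ is unknown and nondecreasing. The choice $\nu\equiv1$ gives the continuous laws with increasing failure rate (IFR).

For $\gamma\ge1$ we show that $\hat a$ attains the asymptotic minimax MSE, including its constant. For $\gamma<1$ it loses a power of $N$. In that case, if $\rho$ has Hölder smoothness $\beta\ge0$ and $s\ge0$ moments of $(T_x-r)_+$ are known, the minimax MSE has exact order

$$\Psi_N(\beta,s)=N^{-\frac{2\gamma}{1+\gamma}}\,(\ln N)^{-2-2s-2\beta\frac{1-\gamma}{1+\gamma}}. \tag{2}$$

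Finitely many known moments of $X$ and $T_x$ do not change this order.

The closest optimality results are those of Millar [3] and Wang [4]. They show that the empirical distribution function, and under restrictions an IFR modification of it, is asymptotically minimax over IFR laws. By our results, this optimality does not pass to (1) when $r<x$. Yang [5] developed the fixed-law theory for mean residual life. Rarely observed conditional means also arise in off-policy evaluation [6], without an ageing constraint. Our estimator borrows from tail extrapolation [7, 8], including Pickands' use of the order statistics of ranks $k,2k,4k$. The adaptation arguments follow Lepski [9] and Brown and Low [10]. We know of no earlier work giving the threshold $\gamma=1$ or the rate (2).

## 1. Construction of the Classes and the Estimators

Throughout, $N$ is large and $L=\ln N$. Positive constants $c,C$ may depend on the fixed parameters, but not on $N$, $S$ or the tuning parameter $k$.

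**Definition 1.** The class $\mathcal F_0$ consists of the continuous survival functions $S=e^{-H}$ with $S(x)>0$ and $H(t)=\int_0^t\rho\nu$, where $\rho:[0,\infty)\to[0,\infty]$ is nondecreasing and not identically zero. Fix $B>0$. For $\beta>0$ and $\ell=\lceil\beta\rceil-1$, the subclass $\mathcal F_\beta$ requires that $\rho$ be finite and $\ell$ times differentiable on $[x,y+r]$, and that on this interval

$$|\rho^{(\ell)}(t)-\rho^{(\ell)}(t')|\le B\rho(x)|t-t'|^{\beta-\ell}.$$

Every class contains the *proportional laws* $S=e^{-\kappa\Lambda}$, $\kappa>0$.

**Definition 2.** Let $M_i=E[(X-y)_+^i\mid X>x]$. The minimax MSE is

$$R_N(\beta,s)=\inf_{T_N}\sup_{S\in\mathcal F_\beta}E(T_N-a)^2,$$

where $T_N$ ranges over measurable functions of the sample and of $M_1,\dots,M_s$.

We write

$$p=S(x),\quad q=S(y),\quad m=Nq,\quad \lambda=H(y)/y,$$
$$\alpha=\frac1{1+\gamma},\qquad \varepsilon=N^{\alpha-1}L^{-s-1},\qquad \sigma_k=\varepsilon k^{1/2-\alpha}.$$

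Then $\Psi_N(\beta,s)=\sigma_k^2$ at $k=L^{2\beta}$. Since $H/\Lambda$ is nondecreasing and $H$ is convex,

$$p\ge q^\alpha,\qquad S(y+v)\le qe^{-\lambda v}\quad(v>0). \tag{3}$$

To use the known moments, put

$$G(t)=g(t)-e^{-\delta r}\sum_{i=1}^s\frac{(-\delta)^{i-1}}{i!}(t-y)_+^i,$$
$$b=E[G(X)\mid X>x]=\frac1p\int_y^\infty G'S\,dt,\qquad \hat b=\frac1K\sum_iG(X_i),$$

with $\hat b=0$ when $K=0$. The difference $a-b$ is known, and $|G'(t)|\le C(t-y)^s$ for $t>y$. If $s=0$, then $b=a$ and $\hat b=\hat a$.

For $\beta=0$ we simply discard a lone survivor of the deferral period:

$$\tilde b=\hat b\,I(J\ge2). \tag{4}$$

For $\beta>0$ choose integers $k\ge2$ and $d\ge\beta$. Let $\tau_i$ be the $(2^ik)$-th largest observation, $i=0,\dots,d$. Let $H_N$ be the polynomial of degree at most $d$ with $H_N(\tau_i)=\ln(N/(2^ik))$. With $\Delta=(\ln L)^2/L$, let $b^*$ be the projection of

$$\frac NK\int_y^{y+\Delta}G'(t)e^{-H_N(t)}dt$$

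onto $[-\varepsilon k,\varepsilon k]$ if $\tau_0\ge y-\Delta$, and let $b^*=0$ otherwise. Define

$$\tilde b_k=\hat b\,I(J\ge k)+b^*I(J<k), \tag{5}$$

and take $\tilde b=\tilde b_k$ with $k=\lceil L^{2\beta}\rceil$ and $d=\lceil\beta\rceil$.

The modified annuity estimator is $\tilde a=(a-b)+\tilde b$. The one exception is the case $s\ge1$, $M_1>1$, where we put $\tilde a=\hat a$.

## 2. Maximal Mean Squared Error of the Substitution Estimator

We use the following consequence of the van Trees inequality.

**Theorem 1** [11]. *Let $f_\theta=f(1+\theta w)$, where $f$ is a density, $w$ is bounded, $E_fw=0$ and $E_fw^2>0$. If $a(\theta)$ is continuously differentiable near zero, then for every small $\theta_0>0$,*

$$\liminf_{N\to\infty}N\inf_{T_N}\sup_{|\theta|\le\theta_0}E_\theta(T_N-a(\theta))^2\ge \frac{a'(0)^2}{E_fw^2}.$$

Put $D=\operatorname{Var}(g(X)\mid X>x)$.

**Theorem 2.** *1) If $\gamma\ge1$, then $D_*=\sup_{\mathcal F_0}D/p$ is finite and positive, and*

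$$\sup_{\mathcal F_0}E(\hat a-a)^2\sim R_N(0,0)\sim D_*/N.$$

*2) If $\gamma<1$, then for every $\beta\ge0$,*

$$\sup_{\mathcal F_\beta}E(\hat a-a)^2\sim\frac{2c_\gamma e^{-2\delta r}\Lambda(x)^2}{\nu(y)^2\,N^\gamma\ln^2N},\qquad c_\gamma=\max_{z>0}\,z^\gamma e^{-z}\sum_{i\ge1}\frac{z^i}{i\cdot i!}.$$

**Proof.** Conditioning on $K$ and using $E(K+1)^{-1}\le1/(Np)$ gives

$$E(\hat a-a)^2=D\,E[K^{-1};K\ge1]+a^2(1-p)^N\le\min\Big(1,\frac2{Np}\Big)E[g^2\mid X>x]. \tag{6}$$

The same holds for any square-integrable payoff in place of $g$.

Let $\kappa=\ln(1/p)/\Lambda(x)$. Since $\rho\ge\kappa$ on $[x,\infty)$, we have $S(y+v)/p\le p^\gamma e^{-\kappa\nu(y)v}$. Hence

$$E[g^2\mid X>x]=\frac2p\int_y^\infty gg'S\,dt\le U(p):=\frac{2e^{-2\delta r}p^\gamma}{(\delta+\kappa\nu(y))^2}. \tag{7}$$

By Cauchy–Schwarz, $a^2\le p^\gamma U(p)$. For proportional laws, the substitution $t=y+u/\kappa$ in (7) therefore shows that $D\sim U(p)$ as $p\to0$.

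*Part 1.* The function $U(p)/p$ is bounded and tends to zero as $p\to0$. So $D_*<\infty$, and by (6) the quantity $NE(\hat a-a)^2$ is uniformly small for small $p$. For $p$ bounded away from zero, $NpE[K^{-1};K\ge1]\to1$ and $N(1-p)^N\to0$ uniformly. Thus $\limsup N\sup_{\mathcal F_0}E(\hat a-a)^2\le D_*$.

For the converse, first let $\rho$ be smooth with $\rho,\rho'>0$, and let $f$ be the corresponding density. Take a nonzero $w\in C_c^\infty(0,\infty)$ with $E_fw=0$. The mortality ratio of $f(1+\theta w)$ equals $\rho$ outside a compact interval, and tends to $\rho$ in $C^1$ on it as $\theta\to0$. The perturbed law thus belongs to $\mathcal F_0$ for small $\theta$. Moreover,

$$a'(0)=E_f[w(X)(g(X)-a)I(X>x)]/p.$$

Such $w$ are dense among the centred functions in $L^2(f)$, so Theorem 1 gives $\liminf NR_N(0,0)\ge D/p$.

For a general $\rho$, extended by zero to negative arguments, put

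$$\rho_j(t)=\int_0^1\min\{\rho(t-v/j),j\}\,\pi(v)\,dv+\frac{1+t}{j},$$

where $\pi\in C_c^\infty(0,1)$ is a probability density. These ratios are of the preceding type, converge to $\rho$ almost everywhere, and satisfy $\rho_j\le\rho+(1+t)/j$. Hence $S_j\to S$ pointwise, and $D_j/p_j\to D/p$ by dominated convergence. This proves part 1.

*Part 2.* If $p\ge N^{-1/2}$, then (6) and (7) bound the MSE by $CN^{-(1+\gamma)/2}=o(N^{-\gamma}L^{-2})$. Otherwise, with $z=Np$,

$$N^\gamma L^2E(\hat a-a)^2\le Cz^\gamma\min(1,1/z).$$

It therefore suffices to consider $z$ in compact subsets of $(0,\infty)$. Uniformly there, $K$ approaches a Poisson variable with mean $z$ in total variation, $\kappa\sim L/\Lambda(x)$, and $a^2=o(U(p))$. The equality in (6) and the bound $D\le U(p)$ give the asserted upper bound. Proportional laws attain it. ∎

## 3. Lower Bound for All Estimators

From here through Section 5, $\gamma<1$, so that $1/2<\alpha<1$.

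**Theorem 3** [12, Section 2.4]. *If two laws of the sample have Kullback–Leibler divergence at most $C_0$ and target values $a_0,a_1$, then every estimator has MSE at least $e^{-C_0}(a_1-a_0)^2/16$ under one of them.*

**Theorem 4.** *Let $\gamma<1$, $\beta\ge0$ and $s\ge0$. Then $R_N(\beta,s)\ge c\Psi_N(\beta,s)$. For any fixed $n$, this remains true if the estimator is also given the first $n$ moments of $X$, the first $n$ moments of $T_x$ given $X>x$, the value $S(y)$, and all values of $S$ outside a fixed neighbourhood of $y$.*

**Proof.** Choose $\varphi\in C_c^\infty(-1,1)$, vanishing near zero, with

$$\int_0^1u^i\varphi\,du=0\ \ (0\le i<s),\qquad\int_0^1u^s\varphi\,du=1,\qquad\int_{-1}^1u^i\varphi\,du=0\ \ (0\le i<n).$$

Since monomials are linearly independent, we can choose $\varphi$ first on $(0,1)$ and then on $(-1,0)$. Also fix a smooth nondecreasing function $\psi$ that is zero on $(-\infty,-2]$, constant on $[2,\infty)$, and has $\psi'=1$ on $[-1,1]$. Put

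$$k=L^{2\beta},\qquad\theta=c_0L^{-\beta},\qquad\kappa=\frac{\ln(N/k)}{\Lambda(y)},\qquad u=\kappa(t-y).$$

Define $S_0$ by its mortality ratio, and $S_1$ as a perturbation of it:

$$\rho_0(t)=\kappa\,[1+A\theta\psi(u)],\qquad S_1(t)=S_0(t)+\theta S_0(y)\varphi(u).$$

The constants $A$ and $c_0$ will be chosen so that $A\theta\le1$.

*Membership in $\mathcal F_\beta$.* We have

$$H_0(t)-H_0(y)=\int_0^u[1+A\theta\psi(v)]\,\nu(y+v/\kappa)\,dv.$$

Thus $w(u)=\varphi(u)S_0(y)/S_0(t)$ and each of its derivatives are bounded independently of $N,A,\theta$. From $S_1=S_0(1+\theta w)$ we obtain

$$\rho_1(t)=\kappa\,[1+A\theta\psi(u)-\theta\chi(u)],\qquad \chi(u)=\frac{w'(u)}{(1+\theta w(u))\,\nu(y+u/\kappa)}.$$

The function $\chi$ is supported in $[-1,1]$. For $\theta$ below a fixed constant, it and each of its derivatives are also bounded independently of $N,A,\theta$. Let $A\ge1$ be such a bound for $|\chi'|$, and take $c_0\le1/A$.

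Both ratios are then nondecreasing and equal $\kappa$ for $u\le-2$. If $\beta>0$, their Hölder constants are at most $C\theta\kappa^{1+\beta}$. For small $c_0$ this is at most $B\kappa=B\rho_i(x)$. Hence $S_0,S_1\in\mathcal F_\beta$.

*Information.* The two survival functions agree at $y$ and for $|t-y|\ge1/\kappa$. Integration by parts and the conditions on $\varphi$ show that all the supplied moments agree. The ratio of the densities, $(1+\theta w)\rho_1/\rho_0$, equals $1+O(\theta)$ for $|u|\le1$ and equals $1$ elsewhere. Also $S_0(t)\asymp k/N$ for $|u|\le1$. Bounding the Kullback–Leibler divergence by the chi-square divergence, we find that it is at most $C\theta^2k\le C$ for the whole sample.

*Separation.* Both laws have $p=(k/N)^\alpha$, and

$$a_1-a_0=\frac{\theta S_0(y)e^{-\delta r}}{p\kappa}\int_0^1e^{-\delta u/\kappa}\varphi(u)\,du .$$

The integral is asymptotic to $(-\delta/\kappa)^s/s!$. Therefore $|a_1-a_0|\ge c\theta\varepsilon k^{1-\alpha}\ge c\sigma_k$, and Theorem 3 applies. ∎

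## 4. Mean Squared Error of the Modified Estimator

We need Bernstein's inequality [13, Section 2.8]. If the $Z_i$ are independent and centred, and $\sum_iE|Z_i|^j\le\frac12j!\,Wh^{j-2}$ for all $j\ge2$, then

$$P\Big(\Big|\sum_iZ_i\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2W+2ht}\Big). \tag{8}$$

**Theorem 5.** *Let $\gamma<1$, $\beta\ge0$ and $s\ge0$. Then $\sup_{\mathcal F_\beta}E(\tilde a-a)^2\le C\Psi_N(\beta,s)$. Consequently, $R_N(\beta,s)\asymp\Psi_N(\beta,s)$.*

We first dispose of two cases. If $q=0$, which is possible only for $\beta=0$, then $\tilde a=a=0$. If $s\ge1$ and $M_1>1$, then (3) gives $\lambda<1$, so $p>e^{-y}$. By (6), the MSE of $\tilde a=\hat a$ is then at most $C/N=o(\Psi_N)$.

In all remaining cases,

$$V:=E[G^2\mid X>y]\le C(1+\lambda)^{-2s-2}. \tag{9}$$

For $\lambda\ge1$ this follows from (3). For $\lambda<1$ and $s=0$ it holds because $g$ is bounded. For $\lambda<1$ and $M_1\le1$, we have $E[X-y\mid X>y]=M_1p/q\le e^y$, so $S(y+2e^y)\le q/2$. Convexity of $H$ then gives a uniform exponential tail, and (9) follows.

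**Lemma 1.** *Assume (9) and $2\le k\le\sqrt N$. Then*

$$|b|\le\frac qp\sqrt V\le C\varepsilon m^{1-\alpha}\big(1+\ln_+(m/k)\big)^{s+1}, \tag{10}$$

$$E(\hat b-b)^2\le\frac{Cq}{Np^2(1+\lambda)^{2s+2}}\le C\sigma_k^2\qquad\text{if }m\ge k/2, \tag{11}$$

$$E[(\hat b-b)^2;J\ge k]\le C\varepsilon^2e^{-ck}\qquad\text{if }m<k/2, \tag{12}$$

$$(|b|+\varepsilon k)^2P(J<k)\le C\varepsilon^2e^{-ck}\qquad\text{if }m\ge2k. \tag{13}$$

**Proof.** Put $z=m/k$. Since $L/2\le\ln(N/k)=y\lambda+\ln z$, we have $(1+\lambda)^{-1}\le C(1+\ln_+z)/L$. Together with $q/p\le q^{1-\alpha}$, this gives (10).

The first inequality in (11) is (6) for the payoff $G$. By (3), its right side is at most $C\sigma_k^2z^{1-2\alpha}(1+\ln_+z)^{2s+2}$. Since $\alpha>1/2$, this proves (11).

For (12), note that $E[\hat b^2\mid J,K]\le VJ^2/K^2$, and $J^2\le2J(J-1)$ when $J\ge2$. Let $J',K'$ be the counts in a sample of size $N-2$. Summing over ordered pairs of observations above $y$ gives

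$$E[\hat b^2;J\ge k]\le2Vm^2E[(K'+2)^{-2};J'\ge k-2]\le CV\frac{q^2}{p^2}P(J'\ge k-2)^{1/2}.$$

The last step uses Cauchy–Schwarz and

$$E(K'+2)^{-4}\le CE\prod_{i=1}^4(K'+i)^{-1}\le C(Np)^{-4}.$$

For $m<k/2$ we have $P(J'\ge k-2)\le P(J\ge k-2)\le2^{2-k}e^{m}\le Ce^{-ck}$. Now (10) yields (12).

Finally, for $m\ge2k$ we have $|b|+\varepsilon k\le C\varepsilon m$ and $P(J<k)\le e^{-m/8}$, which proves (13). ∎

Next put

$$\xi=\min\Big\{1,\ \max_{0\le i\le d}|H(\tau_i)-H_N(\tau_i)|\Big\}.$$

The variables $H(X_i)$ are standard exponential. Their $j$-th largest has the law of $\sum_{l=j}^NE_l/l$, with independent standard exponential $E_l$, and its mean is within $1/j$ of $\ln(N/j)$. Inequality (8) with $W=4/j$ and $h=1/j$ gives

$$P(\xi>v)\le Ce^{-ckv^2}\quad(v>0),\qquad E\xi^2\le C/k. \tag{14}$$

Call a quantity *negligible* if it is uniformly $O(L^{-A})$ for every $A$.

**Lemma 2.** *Fix $0<\beta_1\le\beta_2$ and $d=\lceil\beta_2\rceil$. Uniformly over $\beta\in[\beta_1,\beta_2]$, integers $k\in[L^{\beta_1},L^{3\beta_2}]$, and laws in $\mathcal F_\beta$ satisfying (9),*

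$$|\tilde b_k-b|\le|\hat b-b|\,I(m\ge k/2)+C\varepsilon k^{1-\alpha}(\xi+L^{-\beta}+k^{-1})+\varepsilon\zeta,$$

*where $E\zeta^2$ is negligible.*

**Proof.** By (12) and (13), we need only consider $m<2k$ and the event $J<k$. Here $|b|\le\varepsilon k$ by (10). The projection in the definition of $b^*$ therefore does not increase the error, and $|b^*-b|\le2\varepsilon k$. Events of negligible probability may thus be absorbed in $\zeta$. In particular, by (14) we may assume $\xi\le k^{-1/4}$.

Now $\tau_0\le y$, $L/2\le H(\tau_i)\le L$ for all $i$, and $S(\tau_0)\le2k/N$. Since $\mu$ is nondecreasing,

$$\mu(t)\ge H(\tau_d)/\tau_d\ge L/(2y)\qquad(t\ge\tau_d). \tag{15}$$

Put $u=L(t-\tau_0)$. For $t\ge y$, (3) and (15) give

$$S(t)/p\le S(t)^{1-\alpha}\le(2k/N)^{1-\alpha}e^{-cu}.$$

Consequently, for $t>y$,

$$p^{-1}|G'(t)|S(t)\,dt\le C\varepsilon k^{1-\alpha}u^se^{-cu}\,du. \tag{16}$$

The range $u\ge(\ln L)^2$ thus contributes to $b$ a negligible multiple of $\varepsilon$. This settles the case $\tau_0<y-\Delta$. In the other case it lets us ignore $t>y+\Delta$.

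Suppose then that $\tau_0\ge y-\Delta$. This can occur only if the law satisfies the nonrandom inequality $H(y-\Delta)\le L$, which has two consequences.

First, $H(x)\le L\Lambda(x)/\Lambda(y-\Delta)$, so $Np\ge N^c$. By Chebyshev's inequality, $|Np/K-1|\le1/k$ outside an event of negligible probability.

Second, monotonicity gives $\rho\le CL$ on $[x,x+r/2]$. By Definition 1, $\rho$ differs from its Taylor polynomial of degree $\ell$ at $x$ by at most $CL$. This polynomial is therefore $O(L)$ on $[x,x+r/2]$, so its coefficients are $O(L)$. It follows that $\rho$, and hence $\mu=\rho\nu$, has Hölder norm of order $\beta$ at most $CL$ on $[x,y+r]$.

We have $H(\tau_i)-H(\tau_{i+1})=\ln2+o(1)$. By (15), all nodes lie within $C/L$ of $\tau_0$, and hence in $[x,y]$. Since $\mu\le CL$ there, they are at least $c/L$ apart. In the variable $u$, the nodes are thus bounded and uniformly separated.

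Let $Q$ be the Taylor polynomial of $H$ at $\tau_0$ of degree $\lceil\beta\rceil$. Then $|H-Q|\le CL^{-\beta}|u|^{\beta+1}$ on $[x,y+r]$, so $|H_N-Q|\le C(\xi+L^{-\beta})$ at the nodes. Lagrange's formula gives

$$|H_N(t)-H(t)|\le C(\xi+L^{-\beta})(1+u)^{d+1},\qquad0\le u\le2(\ln L)^2.$$

The right side tends to zero uniformly. Hence, on $[y,y+\Delta]$,

$$\Big|\frac NKe^{-H_N(t)}-\frac{S(t)}p\Big|\le C(\xi+L^{-\beta}+k^{-1})(1+u)^{d+1}\frac{S(t)}p .$$

Multiplying by $|G'|$ and integrating with (16) proves the lemma. ∎

**Proof of Theorem 5.** For $\beta=0$, the MSE of (4) equals $E[(\hat b-b)^2;J\ge2]+b^2P(J<2)$. Apply Lemma 1 with $k=2$. The first term is $O(\varepsilon^2)$ by (11) and (12), and the second is $O(\varepsilon^2)$ by (10) and (13).

For $\beta>0$, apply Lemma 2 with $\beta_1=\beta_2=\beta$. By (11) and (14), the MSE is at most $C\sigma_k^2(1+kL^{-2\beta})$. At $k=\lceil L^{2\beta}\rceil$ this is $O(\Psi_N(\beta,s))$. ∎

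**Remark 1.** For $\gamma<1$, the same powers of $N$ govern the net premium ${}_{r|}\bar A_x=e^{-\delta r}q/p-\delta a$ on $\mathcal F_0$, and hence also $(1-{}_{r|}\bar A_x)/\delta$. Its payoff $e^{-\delta(t-x)}I(t>y)$ satisfies (9) with $s=-1$. Lemma 1 therefore shows that the rule (4) has MSE $O(N^{-2\gamma/(1+\gamma)})$. The construction in Theorem 4, with $k=1$, $\varphi(0)=1$ and no moment conditions, gives a matching lower bound. By (6), the substitution estimator has maximal MSE of order $N^{-\gamma}$, reached at the proportional law with $p=1/N$.

## 5. Adaptation to Unknown Smoothness

The estimator (5) uses $\beta$. The next theorem shows that not knowing $\beta$ has the same effect as replacing $N$ by $N/\ln\ln N$ in (2).

**Theorem 6.** *Let $\gamma<1$ and $s=0$, and put $\Psi_N^*(\beta)=\Psi_N(\beta,0)(\ln\ln N)^{2\gamma/(1+\gamma)}$.*

*1) Let $\beta,\eta>0$. If an estimator has MSE $O(\Psi_N(\beta,0)L^{-\eta})$ uniformly over proportional laws, then its maximal MSE on $\mathcal F_\beta$ is at least $c\Psi_N^*(\beta)$. This applies to every estimator with maximal MSE $O(\Psi_N^*(\beta'))$ on $\mathcal F_{\beta'}$ for some $\beta'>\beta$.*

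*2) Given $B$ and $0<\beta_1<\beta_2$, a single estimator has maximal MSE $O(\Psi_N^*(\beta))$ on $\mathcal F_\beta$ for every $\beta\in[\beta_1,\beta_2]$.*

**Proof.** *Part 1.* Use $\psi,\theta,\kappa,u$ from Theorem 4, now with $k=c_1L^{2\beta}\ln L$. Take $\rho_0=\kappa$ and $\rho_1=\kappa(1+\theta\psi(u))$. The first law is proportional, and the second belongs to $\mathcal F_\beta$ for small $c_0$.

For $t\ge y$ we have $H_1-H_0\ge c\theta$. Also $a_0\asymp\varepsilon k^{1-\alpha}$. Therefore

$$(a_0-a_1)^2\ge c\theta^2\varepsilon^2k^{2-2\alpha}\asymp\Psi_N^*(\beta).$$

The densities agree up to $t_0=y-2/\kappa$. Beyond $t_0$,

$$|f_1/f_0-1|\le C\theta\,[1+H_0(t)-H_0(t_0)].$$

Under $S_0$, given $X>t_0$, the variable $H_0(X)-H_0(t_0)$ is standard exponential, and $S_0(t_0)\le Ck/N$. The likelihood ratio of the sample thus has second moment at most $e^{C\theta^2k}$ under $S_0$. This is at most $L^{\eta/2}$ for small $c_1$. By Cauchy–Schwarz,

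$$(E_1T_N-a_0)^2\le L^{\eta/2}E_0(T_N-a_0)^2=o(\Psi_N^*(\beta)).$$

The squared bias under $S_1$ is therefore at least $c\Psi_N^*(\beta)$.

*Part 2.* Take $d=\lceil\beta_2\rceil$, and let $k$ run over the powers of two in $[L^{\beta_1},L^{3\beta_2}]$. Let $I_k$ be the interval with centre $\tilde b_k$ and half-length $A\sigma_k\sqrt{\ln L}$. Starting from zero, project successively onto the $I_k$ in decreasing order of $k$, and call the result $T_N$.

Let $e_k$ be the distance from $a$ to $I_k$, and let $k_*$ be the largest grid value not exceeding $L^{2\beta}\ln L$. Projection onto $I_k$ increases the distance to $a$ by at most $e_k$. Hence

$$|T_N-a|\le2A\sigma_{k_*}\sqrt{\ln L}+\sum_{k\le k_*}e_k. \tag{17}$$

The square of the first term has order $\Psi_N^*(\beta)$. It remains to bound $e_k$ for $k\le k_*$.

Suppose $m\ge k/2$. Put $Z_i=g(X_i)-aI(X_i>x)$ and $h=1/\max(\delta,\lambda)$. By (3) and Jensen's inequality,

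$$E|Z_i|^j\le2Eg(X)^j\le2q\,j!\,h^j.$$

By (8), the variable $Y=|\sum_iZ_i|/(h\sqrt m)$ satisfies

$$P(Y>v)\le2\exp\{-v^2/(8+2v/\sqrt m)\}.$$

On the event $K\ge Np/2$, the second inequality in (11) gives $|\hat a-a|\le C\sigma_kY$. Conditioning on $K$, and using $Np\ge k/2$, also gives

$$E[(\hat a-a)^2;K<Np/2]\le(qV/p)e^{-Np/8}\le C\sigma_k^2e^{-ck}.$$

For every $m$ and every $k\le k_*$, Lemma 2 now yields

$$|\tilde b_k-a|\le C\sigma_k(Y_k+\sqrt{\ln L})+\varepsilon\zeta',\qquad Y_k=Y\,I(m\ge k/2)+\sqrt k\,\xi,$$

with $E\zeta'^2$ negligible. The tail bound for $Y$ and (14) show that $EY_k^4\le C$ and $P(Y_k>v)\le Ce^{-cv^2}$ for $v\le\sqrt k$. For a sufficiently large $A$, not depending on $\beta$, Cauchy–Schwarz gives $Ee_k^2\le C\varepsilon^2L^{-2\beta_2-1}$. The sum in (17) has $O(\ln L)$ terms, so its second moment is $o(\Psi_N^*(\beta))$. ∎

## 6. Examples

For $\nu\equiv1$, the class $\mathcal F_0$ contains the Gompertz and Makeham laws, and the de Moivre laws with limiting age above $x$. Here $\gamma=r/x$.

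For a Gompertz standard with mortality doubling time $t_2$, that is, $\nu(t)=2^{t/t_2}$,

$$\gamma=\frac{2^{r/t_2}-1}{1-2^{-x/t_2}}.$$

The substitution estimator is then asymptotically minimax on $\mathcal F_0$ exactly when $r\ge t_2\log_2(2-2^{-x/t_2})$. At adult ages this is almost one doubling time. For $x=45$ and $t_2=8$ it is $7.88$ years.

Table 1 gives the orders from Theorems 2, 4 and 5 on $\mathcal F_0$ without auxiliary information. The pair $x=45$, $r=5$ is the one used in [1].

**Table 1.** Orders of the worst-case MSE at age $x=45$ (decimals rounded)

| Standard | $r$ | $\gamma$ | Substitution estimator | Minimax |
|---|---|---|---|---|
| Constant | 5 | $1/9$ | $N^{-1/9}\ln^{-2}N$ | $N^{-1/5}\ln^{-2}N$ |
| Gompertz, $t_2=8$ | 2 | 0.19 | $N^{-0.19}\ln^{-2}N$ | $N^{-0.32}\ln^{-2}N$ |
| Gompertz, $t_2=8$ | 5 | 0.55 | $N^{-0.55}\ln^{-2}N$ | $N^{-0.71}\ln^{-2}N$ |
| Gompertz, $t_2=8$ | 10 | 1.41 | $N^{-1}$ | $N^{-1}$ |

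## Conclusion

Under ageing relative to a standard table, the MSE of order $1/N$ holds uniformly exactly when the standard cumulative hazard at least doubles during the deferral period. In that case no estimator based on the sample alone improves the leading term of the worst-case MSE of the substitution estimator on $\mathcal F_0$.

For shorter deferrals, discarding a lone survivor gains a power of $N$. Hölder smoothness and finitely many known moments give only the further logarithmic gains in (2). For these deferrals we have found the exact order of the minimax MSE, but not its leading constant. The least favourable laws have mortality ratio of order $\ln N$, so the results are consistent with the fixed-law asymptotics of [1].
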